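# CONTROLLING SIZE VIA APPROXIMATELY NORMAL POSTERIORS

Claude

*Autonomous unpublished manuscript*

Andrews and Shapiro (2026) advise reporting a point estimate and standard error only when the normal distribution they imply is within a threshold $\tau$ of the posterior. Their rationale is Bayesian. We show that the same check controls frequentist size. In the normal model, for every convex or concave target parameter, in every dimension, and at every parameter value, the probability that the check passes and the nominal 95 percent interval misses is at most $0.05+1.5\tau$ once $\tau$ is below a universal constant. We find the exact first-order worst case in each tail. We also show that the observed distance is a confidence bound, at the optimal rate, for the error in the estimator's normal approximation. In fixed dimension, a size guarantee holds without convexity, smoothness, or strong identification, because the check can pass with nonvanishing probability only if the target is approximately linear. The size bounds extend to the bootstrap in large samples.

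KEYWORDS: Signed Kolmogorov distance, size control, convex functionals, delta method, bootstrap diagnostics.

## 1. INTRODUCTION

A POINT ESTIMATE AND STANDARD ERROR have two kinds of reader. One treats them as a summary of a posterior. The other uses them to form a confidence interval. Andrews and Shapiro (2026) show how to protect the first reader: compare the posterior, or a bootstrap stand-in, with the reported normal distribution in a p-p plot, and withhold the conventional report if the two are far apart. They expressly disclaim size control, and observe that frequentist protection has required a separate remedy for each reason the normal approximation can fail.

In this paper, we ask whether their check also protects the second reader. There is reason for doubt. The check looks at one distribution, computed from one sample, around the estimate. Coverage depends on the target at the true parameter, which in high dimension is many standard errors away. The check is also a pretest, and may select the very samples in which the interval misses.

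We begin with targets that are convex or concave functions of a normal mean. Examples include intersection bounds, the value of the best policy in a class, variance components, and largest eigenvalues. Conventional intervals for such targets can have coverage near zero. Our main result is that, after a check with threshold $\tau$, the two tail errors of the interval with critical value $z$ exceed their nominal values by at most

$$\tau\qquad\text{and}\qquad(1+\sqrt2)\,e^{-(\sqrt2-1)z^2}\,\tau+o(\tau).$$

Neither bound depends on the dimension, the target, or the parameter value. Both coefficients are exact for 90 and 95 percent intervals.

We next show that the distance in the p-p plot bounds, with any prescribed confidence, the distance between the estimator's sampling distribution and a normal distribution centered at the truth. The plot thus supplies a Berry–Esseen bound from the data, and that bound accounts for bias.

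We then drop convexity. No guarantee is possible across all dimensions, even for quartic polynomials. In any fixed dimension, however, we prove a converse to the delta method for every measurable target. Size control follows unless the target has a narrow spike at the true parameter.

The paper relates to two literatures. The first uses a bootstrap or posterior to diagnose failures of asymptotic approximations (Beran (1997), Cavaliere, Fanelli, and Georgiev (2025), Wang (2025)). Cavaliere, Fanelli, and Georgiev (2025) are closest. Their tests leave inference undistorted under a valid specification, and are consistent when the bootstrap limit is almost surely nonnormal, a condition they verify in examples. We bound the error over all specifications in a class, including those at the edge of detection. In that respect our goal resembles that of pretests for weak identification (Stock and Yogo (2005), Andrews (2018)), which use statistics built for that particular failure.

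The second literature characterizes when the bootstrap works. Mammen (1992) shows that, for linear statistics, it works exactly when the normal approximation does. Dümbgen (1993) and Fang and Santos (2019) tie its consistency for directionally differentiable targets to linearity of the derivative, and Kitagawa et al. (2020) give related results for posteriors. Kasy (2019) characterizes uniform validity of the delta method. Those conditions concern the unknown population. Ours can be read off the sample, and we know of no earlier uniform size bound for this check.

Section 2 describes the check. Section 3 treats convex targets and Section 4 general ones. Section 5 replaces the posterior with a bootstrap. An Appendix contains the proofs.

## 2. A CHECK ON THE CONVENTIONAL REPORT

### 2.1. *Model and Procedure*

An analyst observes $X\sim N(\beta,\Sigma)$ in $\mathbb R^d$, with $\Sigma$ known and positive definite. The target is $\theta=g(\beta)$ for a known Borel function $g:\mathbb R^d\to\mathbb R$. The point estimate is $\hat\theta=g(X)$. The standard error $\hat\sigma$ may be any positive random variable.

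Let $Z$ be a standard normal vector independent of $X$, and let $\pi_x$ be the law of $g(x+\Sigma^{1/2}Z)$. Then $\pi_X$ is both the posterior of $\theta$ under a flat prior on $\beta$ and the parametric bootstrap distribution. Write $\varphi$ and $\Phi$ for the standard normal density and CDF.

For distributions with CDFs $F$ and $G$, the signed Kolmogorov distance is

$$d_{\rm SK}(F,G)=\sup_t\,(F(t)-G(t))_++\sup_t\,(G(t)-F(t))_+ .$$

It lies between the Kolmogorov distance and twice that distance, and is at most the total variation distance. Define

$$\Delta(x,\sigma)=d_{\rm SK}\big(\pi_x,\,N(g(x),\sigma^2)\big).$$

In this model, the proposal of Andrews and Shapiro (2026) takes the following form.

**Procedure 1: Checking the conventional report.**

- **Choose** a threshold $\tau$.
- **Calculate** $\Delta(X,\hat\sigma)$. The check *passes* if $\Delta(X,\hat\sigma)\le\tau$.
- **Report** $(\hat\theta,\hat\sigma)$ if the check passes, and $\pi_X$ otherwise.

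### 2.2. *Size of the Checked Report*

A reader who receives $(\hat\theta,\hat\sigma)$ forms the interval $\hat\theta\pm z\hat\sigma$, whose nominal error is $\alpha=2\Phi(-z)$. We define *size* as the probability that this reader is handed an interval that misses:

$$P\big(\text{pass},\ |\hat\theta-\theta|>z\hat\sigma\big).$$

EXAMPLE—Best Program: The coordinates of $\beta$ are the effects of $d$ programs, $\Sigma=I$, and $\theta=\max_j\beta_j$. The analyst reports the largest estimate with $\hat\sigma=1$. If one program is far ahead, the nominal 95 percent interval is nearly exact. If twenty programs are tied, it misses with probability about $0.40$, and this probability tends to one as $d$ grows.

REMARK 1: The joint probability cannot be replaced by the probability of a miss conditional on passing. Let $d=1$, $\Sigma=\hat\sigma=1$, $\beta=0$, and $g(y)=\max\{y,\ z+\Phi^{-1}(\tau)\}$, with $\tau$ small. The check passes exactly when $X\ge z$, so almost every reported interval misses.

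## 3. SIZE CONTROL FOR CONVEX TARGETS

### 3.1. *A Sharp Bound on Size*

We state the results for convex $g$. Concave targets follow by changing sign. Let

$$\kappa(z)=(1+\sqrt2)\exp\{-(\sqrt2-1)z^2\}.$$

THEOREM 1—Bound on Size: *If $g$ is convex and $z>0$, then*

$$P\big(\text{pass},\ \theta>\hat\theta+z\hat\sigma\big)\le\Phi(-z)+\tau,\tag{1}$$

$$P\big(\text{pass},\ \theta<\hat\theta-z\hat\sigma\big)\le\Phi(-z)+\kappa(z)\tau+o(\tau).\tag{2}$$

*The remainder, as $\tau\to0$, is uniform over $d$, $g$, $\beta$, $\Sigma$, $\hat\sigma$, and $z$ in compact subsets of $(0,\infty)$.*

Since $\kappa(1.96)<0.492$, we have the following.

COROLLARY 1: *There is a universal $\tau_0>0$ such that, for $\tau\le\tau_0$ and every convex or concave $g$,*

$$P\big(\text{pass},\ |\hat\theta-\theta|>1.96\,\hat\sigma\big)\le0.05+1.5\,\tau .$$

Bound (1) is elementary. It rests on a comparison of convex sets with half-spaces, as in Kaplan and Zhuo (2021). The substance is (2), which concerns the direction in which a convex plug-in estimator is biased.

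Two observations drive the proof. First, a posterior draw of $\theta$ always lies above its tangent approximation at $X$, and that approximation is exactly normal with mean $\hat\theta$. If the draw is also nearly normal with mean $\hat\theta$, the two must nearly coincide. A single plot therefore shows that $g$ is nearly linear where the posterior has its mass.

Second, subtract from $g$ its tangent at the true $\beta$. The remainder is nonnegative and grows at least linearly along rays from $\beta$. Averaged over samples, a posterior draw of the mean vector is distributed like the estimate with its error multiplied by $\sqrt2$. So if the remainder matters at the estimate, it tends to be visibly larger at the posterior draws. Gaussian isoperimetry makes this comparison work even when the check passes in only a small fraction of samples. The factor $1+\sqrt2=1/(\sqrt2-1)$ in $\kappa$ converts the visible growth into the hidden bias.

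Efron and Tibshirani (1998) and Shimodaira (2004) also use the bootstrap to reveal curvature, the latter by comparing scales. They rely on expansions for smooth boundaries. Here no smoothness is needed.

EXAMPLE—Best Program, Continued: Corollary 1 holds for any number of programs, any correlation among the estimates, and any pattern of ties and near ties. It also covers the value of the best portfolio, $g(\beta)=\max_{a\in K}a\cdot\beta$, for any compact set $K$ of feasible allocations.

### 3.2. *A Bound on the Error in the Normal Approximation*

The sampling distribution of $\hat\theta$ is $\pi_\beta$. The error in the frequentist normal approximation is therefore

$$\Delta^*=\inf_{\sigma>0}d_{\rm SK}\big(\text{law of }\hat\theta,\ N(\theta,\sigma^2)\big)=\inf_{\sigma>0}\Delta(\beta,\sigma).$$

The two readers care about the same function $\Delta$, one at $X$ and the other at $\beta$. Although these points are about $\sqrt d$ standard errors apart, the first value controls the second.

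THEOREM 2—Bound on Approximation Error: *For each $p\in(0,1)$ there is a constant $C_p$, depending only on $p$, with the following property. If $g$ is convex, $0<\tau\le1/2$, and $P(\text{pass})\ge p$, then*

$$\Delta^*\le\tau\exp\big\{C_p\sqrt{\log(1/\tau)}\big\}.$$

The bound is $\tau^{1-o(1)}$. Truncated at one, it is nondecreasing in $\tau$. Evaluating it at the observed distance, and taking it to be one when that distance exceeds $1/2$, gives an upper confidence bound for $\Delta^*$ at level $1-p$.

### 3.3. *Sharpness*

PROPOSITION 1:

(a) *For $1<z<1+\sqrt2$, the suprema of the left sides of (1) and (2), over $d$, convex $g$, $\beta$, and $\hat\sigma$, are $\Phi(-z)+\tau+o(\tau)$ and $\Phi(-z)+\kappa(z)\tau+o(\tau)$.*

(b) *For $p<1/2$ there is $c_p>0$ such that, for every small $\tau$, some convex $g$ has $P(\text{pass})\ge p$ and $\Delta^*\ge\tau\exp\{c_p\sqrt{\log(1/\tau)}\}$.*

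(c) *For any $\tau>0$ and $z>0$, the supremum of size over dimensions and polynomials $g$ of degree four is one.*

REMARK 2: Part (a) uses a different target for each tail, so we do not claim that the two-sided coefficient $1+\kappa(z)$ is attained. We have also not computed $\tau_0$ or $C_p$, and the values implicit in our proofs are conservative. At a threshold such as $\tau=0.02$, the figure $0.05+1.5\tau$ is a first-order bound, not a verified numerical one.

## 4. SIZE CONTROL FOR GENERAL TARGETS

The counterexample in Proposition 1(c) needs many dimensions. In fixed dimension a simpler obstacle remains. Changing $g$ on a tiny neighborhood of $\beta$ changes $\theta$ while barely affecting anything the analyst computes. We show that this is the only obstacle.

Let $\xi=\Sigma^{-1/2}(X-\beta)$, and let $Q$ be the interquartile range of $\hat\theta$.

DEFINITION 1: Given $\omega:(0,1]\to(0,1]$, the target has *no spike* at $\beta$ with modulus $\omega$ if, for every $\delta\in(0,1]$, each of the events

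$$\{|\xi|\le\delta,\ \hat\theta\ge\theta-\delta Q\},\qquad\{|\xi|\le\delta,\ \hat\theta\le\theta+\delta Q\}$$

has probability at least $\omega(\delta)$.

For fixed $d$, one modulus serves all polynomials of a given degree, by compactness after normalization. One modulus also serves all coordinatewise monotone functions, continuous or not, provided the correlation matrix of $X$ stays away from singularity.

THEOREM 3—Converse to the Delta Method: *Fix $d$, $p\in(0,1)$, and $\varepsilon>0$. For all sufficiently small $\tau$, and every Borel $g$, $\beta$, $\Sigma$, and $\hat\sigma$ with $P(\text{pass})\ge p$, there are $c\in\mathbb R$ and $b\ne0$ such that*

$$P\big(|\hat\theta-c-b\cdot\xi|>\varepsilon|b|\big)\le\varepsilon,\qquad P\big(\text{pass},\ |\hat\sigma-|b||>\varepsilon|b|\big)\le\varepsilon .\tag{3}$$

*For targets with no spike at $\beta$, and $\tau$ small enough given the modulus, we may take $c=\theta$. Consequently, over all such targets with a given dimension and modulus, size is at most $\alpha+o(1)$ as $\tau\to0$.*

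The proof shows that approximate normality of the posterior on any set of samples with appreciable probability forces approximate linearity. Exact characterizations of normality-preserving maps go back at least to Ghosh (1969), and the use of entire functions in such problems is classical (Kagan, Linnik, and Rao (1973)).

EXAMPLE—Best Program, Continued: Suppose the target is instead one program's cost per unit of effect, $\theta=\beta_1/\beta_2$. This is also the just-identified instrumental variables problem. Let $t=\beta_2/\sqrt{\Sigma_{22}}$. If $|t|\ge1$, each event in Definition 1 contains a half-ball. If $|t|<1$, then after a rotation $\hat\theta$ is an affine transformation of $(a_1+a_2\xi_1)/(t+\xi_2)$ with $a_1^2+a_2^2=1$. The closure of this family is compact and has no affine member, so Theorem 3 implies that $P(\text{pass})\to0$ uniformly as $\tau\to0$. The p-p plot is therefore a valid pretest for weak identification, although it makes no use of the ratio structure.

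## 5. A BOOTSTRAP IN PLACE OF THE POSTERIOR

Consider any sequence of models with parameters $\beta_n\in\mathbb R^{d_n}$, estimators $\hat\beta_n$, and targets $g_n(\beta_n)$. Let $\beta_n^*$ be a draw from a bootstrap or a posterior. The analyst applies Procedure 1 with $\hat\theta=g_n(\hat\beta_n)$, using the conditional law of $g_n(\beta_n^*)$ in place of $\pi_X$.

For nonrandom positive definite matrices $\Sigma_n$, which the analyst need not know, let $\xi_n=\Sigma_n^{-1/2}(\hat\beta_n-\beta_n)$. Let $\Pi_n$ be the conditional law of $\Sigma_n^{-1/2}(\beta_n^*-\hat\beta_n)$.

COROLLARY 2:

(a) *Suppose each $g_n$ is convex or concave. Suppose $\xi_n$ can be coupled with standard normal vectors $\tilde\xi_n$ so that $|\xi_n-\tilde\xi_n|\to_p0$, and that $\sup_K|\Pi_n(K)-N(0,I)(K)|\to_p0$, where $K$ ranges over closed convex sets. Then the limit superior of size is at most $\alpha+(1+\kappa(z))\tau+o(\tau)$.*

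(b) *Suppose $d_n$ is fixed and the $g_n$ have no spike, with a common modulus, in the models $N(\beta_n,\Sigma_n)$. Suppose the law of $\xi_n$ and $\Pi_n$ converge to $N(0,I)$ in total variation, the latter in probability. Then the limit superior of size is at most $\alpha+o(1)$ as $\tau\to0$.*

In fixed dimension, the conditions in (a) follow from asymptotic normality of $\hat\beta_n$ and consistency of the bootstrap for $\hat\beta_n$, since weak convergence to a nonsingular normal law is uniform over convex sets (Ranga Rao (1962)). They thus cover standard uses of the Bayes bootstrap and the nonparametric bootstrap. The bootstrap need not be consistent for $\hat\theta$.

## APPENDIX: PROOFS

Replacing $g$ by $g(\beta+\Sigma^{1/2}\,\cdot\,)$, we take $\beta=0$ and $\Sigma=I$. Let $\gamma=N(0,I)$. Say that $(x,\sigma)$ *passes* if $\Delta(x,\sigma)\le\tau$, and let $\mathcal A$ be the set of $x$ for which some $\sigma$ passes. Our upper bounds hold for all passing $\sigma$ at once, so the choice of $\hat\sigma$ is immaterial.

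We use two standard facts. For Borel sets $B$ and $E$,

$$P(x+Z\in B)\ge\Phi(w)\ \Longrightarrow\ P(y+Z\in B)\ge\Phi(w-|x-y|),\tag{4}$$

$$\gamma(E)\ge\Phi(-b)\ \Longrightarrow\ P\big(\operatorname{dist}(X,E)>t\big)\le\Phi(b-t)\quad\text{for }t\ge0.\tag{5}$$

The first is the Neyman–Pearson lemma. The second is the Gaussian isoperimetric inequality (Borell (1975), Sudakov and Tsirelson (1978)). Mossel and Neeman (2015) combine the two for another purpose.

Until the proof of Proposition 1, $g$ is convex and $g(0)=0$. Let $n_x$ be its subgradient of least norm at $x$. Define

$$h(x)=g(x)-n_0\cdot x,\qquad e_x=n_x-n_0,\qquad D_x(u)=g(x+u)-g(x)-n_x\cdot u .$$

The functions $h$ and $D_x$ are convex and nonnegative, and vanish at zero. Moreover,

$$h(x+Z)=h(x)+e_x\cdot Z+D_x(Z).\tag{6}$$

LEMMA 1: *There is a universal $C_1\ge1$ such that the following holds for $\tau$ below a universal constant. Put $s_w=C_1\tau w/\Phi(-w)$. If $(x,\sigma)$ passes, then $\big||n_x|-\sigma\big|\le C_1\tau\sigma$. Further, for every $w\ge1$ with $s_w\le1$,*

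$$P\big(D_x(Z)>s_w\sigma\big)\le\Phi(-w),\qquad w|e_x|\le h(x)+s_w\sigma .\tag{7}$$

PROOF: Rescale so that $\sigma=1$. Put $U=n_x\cdot Z$, $D=D_x(Z)$, and $\rho=|n_x|$. For all $t$,

$$\Phi(t)-\tau\le P(U+D\le t)\le P(U\le t).$$

Taking $t=\pm1$ gives $\rho>0$ and $|\Phi(1/\rho)-\Phi(1)|\le\tau$. Hence $|\rho-1|\le C\tau$, and for all $t$,

$$P(U\le t<U+D)\le\Phi(t/\rho)-\Phi(t)+\tau\le C\tau .$$

The event on the left contains $\{D>s,\ t-s<U\le t\}$. For $s\le1\le w$, at most $10w/s$ intervals $(t-s,t]$ cover $[-4w,4w]$. Since $\rho\le2$,

$$P(D>s)\le10C\tau w/s+2\Phi(-2w).$$

At $s=s_w$, each term is at most $\Phi(-w)/2$ if $C_1$ is large. This proves the first inequality in (7). Since $h\ge0$, (6) shows that $e_x\cdot Z<-h(x)-s_w$ implies $D>s_w$. This proves the second. *Q.E.D.*

The next lemma says that $h$ can rarely be positive at the estimate and yet fail to grow under the posterior.

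LEMMA 2: *For $w>0$, let*

$$E_w=\big\{x:\ h(x)>0,\ P\big(h(x+Z)\le1.4\,h(x)\big)\ge\Phi(w)\big\}.$$

*Then $\gamma(E_w)\le4\Phi(-w/3)$.*

PROOF: Write $\gamma(E_w)=2\Phi(-b)$, with $b\ge0$. We may assume $b<w/3$. Let $m>0$ be a median of $h(X)$ given $X\in E_w$. The sets $E^-=E_w\cap\{h\le m\}$ and $E^+=E_w\cap\{h\ge m\}$ each have measure at least $\Phi(-b)$.

Put $B=\{h\le1.4\,m\}$. For $x\in E^-$ we have $P(x+Z\in B)\ge\Phi(w)$. Split according to whether $\operatorname{dist}(X,E^-)$ exceeds $(w+b)/2$. Then (4) and (5) give

$$P(X+Z\notin B)\le2\Phi\big(-(w-b)/2\big)\le2\Phi(-w/3).$$

For $x\in E^+$, convexity gives $h(\sqrt2x)\ge\sqrt2\,m>1.4\,m$. Since $X+Z$ has the law of $\sqrt2X$, we also have $P(X+Z\notin B)\ge\Phi(-b)$. *Q.E.D.*

LEMMA 3: *Suppose $\gamma(\mathcal A)\ge p$ and $\tau$ is small enough given $p$. Then $n_0\ne0$. Rescale so that $|n_0|=1$. There are a constant $C$ depending only on $p$ and a 1-Lipschitz function $r\ge0$, with $P(r(X)>t)\le\Phi(C-t)$ for $t\ge0$, such that:*

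(i) *for every $x$ with $s_{r(x)+2}\le1$, we have $h(x)+|e_x|\le Cs_{r(x)+2}$;*

(ii) *for every passing $(x,\sigma)$ with $C\tau e^{r(x)^2/4}\le1$, we have $h(x)+|\sigma-1|\le C\tau e^{r(x)^2/4}$.*

PROOF: Choose $w_1$ with $4\Phi(-w_1/3)\le p/2$. Then choose $w_0\ge1$ with $2\Phi(-w_0/4)\le\Phi(-w_1)$. Suppose $(x,\sigma)$ passes and $h(x)\ge10s_{w_0}\sigma$. By (7), $|e_x|\le1.1\,h(x)/w_0$. By (6) and (7),

$$P\big(h(x+Z)>1.4h(x)\big)\le P\big(e_x\cdot Z>0.3h(x)\big)+P\big(D_x(Z)>0.1h(x)\big)\le2\Phi(-w_0/4).$$

Thus $x\in E_{w_1}$.

Let $\mathcal A_0=\mathcal A\setminus E_{w_1}$ and $r(x)=\operatorname{dist}(x,\mathcal A_0)$. By Lemma 2, $\gamma(\mathcal A_0)\ge p/2$, so (5) gives the tail bound on $r$. For $x\in\mathcal A_0$ and any passing $\sigma$, we have $h(x)<10s_{w_0}\sigma$. Lemma 1 then yields

$$h(x)+|e_x|+\big||n_0|-\sigma\big|\le C\tau\sigma .$$

So $n_0\ne0$. After rescaling, $\sigma\le2$ and $h(x)+|e_x|\le C\tau$ on $\mathcal A_0$.

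Fix $w\ge1$ with $s_w\le1$. By (6) and (7), there is $C_2$, depending only on $p$, such that for $x\in\mathcal A_0$,

$$P\big(h(x+Z)>C_2s_w\big)\le2\Phi(-w)\le\Phi(1-w).$$

By (4), every $x\in\mathbb R^d$ satisfies $P(h(x+Z)\le C_2s_w)\ge\Phi(w-1-r(x))$. Since $h(x+Z)\ge h(x)+e_x\cdot Z$, it follows that

$$h(x)+\big(w-1-r(x)\big)|e_x|\le C_2s_w .\tag{8}$$

Taking $w=r(x)+2$ proves (i).

For (ii), take $w=1+2r(x)/3$, so that $r(x)+1-w\le w/2$. Combining (8) with (7) gives $h(x)\le C_2s_w+(h(x)+s_w\sigma)/2$. Hence

$$h(x)\le(2C_2+\sigma)s_w,\qquad|\sigma-1|\le C_1\tau\sigma+|e_x|\le(2C_2+3\sigma)s_w .$$

If $s_w$ is below a constant depending on $C_2$, then $\sigma\le3$, and both quantities are at most a constant times $s_w$. Finally, $s_w\le C\tau w^2e^{w^2/2}\le C'\tau e^{r(x)^2/4}$. A large enough constant in (ii) therefore ensures both the required smallness of $s_w$ and the conclusion. *Q.E.D.*

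PROOF OF THEOREM 1: The convex set $\{g<0\}$ excludes the origin, so it lies in $\{y:u\cdot y\le0\}$ for some unit vector $u$. If $(x,\sigma)$ passes and $g(x)+z\sigma<0$, then

$$\Phi(-u\cdot x)\ge P\big(g(x+Z)<0\big)\ge\Phi(z)-\tau .$$

Since $\Phi(-u\cdot X)$ is uniform, (1) follows.

For (2), let $M$ be the set of $x$ such that $g(x)>z\sigma$ for some passing $\sigma$. We may assume $\gamma(M)\ge\Phi(-z)$, so Lemma 3 applies with $p=\Phi(-z)$. Rotate coordinates and write $x=(x_1,\bar x)$, so that $g(x)=x_1+h(x)$. Below, $C$ depends only on a compact range for $z$.

*Step 1: The lower edge of $M$ is close to the hyperplane $x_1=z$.* By Lemma 3(ii), every $x\in M$ satisfies

$$\min\{z,\ z-x_1\}\le C\tau e^{r(x)^2/4}.\tag{9}$$

Since $\mathrm E\,e^{3r(X)^2/8}\le C$, Markov's inequality gives $\gamma(M\cap\{x_1<0\})\le C\tau^{3/2}$. Define

$$\zeta(\bar x)=\inf\{x_1\ge0:(x_1,\bar x)\in M\},\qquad\bar r(\bar x)=r(z,\bar x),\qquad W(\bar x)=Ce^{(\bar r(\bar x)+z+1)^2/4},$$

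with $\inf\emptyset=\infty$. The function $\zeta$ is measurable because $M$ is a countable union of compact sets.

On the event $|X_1-z|\le1$, which is independent of $\bar X$, we have $\bar r(\bar X)\le r(X)+1$. Thus $\mathrm E\,W(\bar X)^{3/2}\le C$. By (9), $z-\zeta\le\tau W$. Also,

$$\Phi(-z)\le\gamma(M)\le\mathrm E\,\Phi\big(-\zeta(\bar X)\big)+C\tau^{3/2}.\tag{10}$$

The positive part of $\Phi(-\zeta)-\Phi(-z)$ is at most $\tau W$. By (10), the negative part also has expectation at most $C\tau$.

Fix $L\ge1$ and let

$$S=\{\bar x:\ \bar r(\bar x)\le L,\ |\zeta(\bar x)-z|\le L\tau\}.$$

For $\tau\le1/L$, Markov's inequality gives $P(\bar X\notin S)\le C/L$. In the rest of the proof, $O(\cdot)$ terms may depend on $L$ and the range for $z$, but on nothing else.

*Step 2: Passing restricts the lower edge.* Put $a(\bar x)=h(z,\bar x)\,1\{\bar x\in S\}$. By Lemma 3(i), $a=O(\tau)$, and

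$$h(x_1,\bar x)=a(\bar x)+O(\tau|x_1-z|)\quad\text{for }\bar x\in S,\ |x_1-z|\le1.\tag{11}$$

Fix $\bar x\in S$. Choose $x=(x_1,\bar x)\in M$ with $\zeta(\bar x)\le x_1\le\zeta(\bar x)+\tau^2$. Then

$$g(x)=\zeta(\bar x)+a(\bar x)+O(\tau^2).$$

Lemma 3(ii) at $x$ also gives $a(\bar x)\le\tau W(\bar x)+O(\tau^2)$.

Let $t=(\sqrt2-1)z$ and $Y=(x+Z)/\sqrt2$. Convexity and $g(0)=0$ give $g(x+Z)\ge\sqrt2\,g(Y)$. Since $(x,\sigma)$ passes for some $\sigma<g(x)/z$,

$$P\big(g(Y)\le g(x)\big)\ge P\big(g(x+Z)\le\sqrt2\,g(x)\big)\ge\Phi(t)-\tau .\tag{12}$$

We claim that $g(Y)\le g(x)$ implies $Y_1\le g(x)-a(\bar Y)+O(\tau^2)$. Indeed, $h\ge0$ gives $Y_1\le g(x)$. If also $Y_1>g(x)-a(\bar Y)$, then $\bar Y\in S$ and $Y_1=z+O(\tau)$, so (11) gives the claim.

Now $Y_1=(x_1+Z_1)/\sqrt2$ is independent of $\bar Y$. The left side of (12) is therefore at most

$$\mathrm E\,\Phi\Big(t+(\sqrt2-1)\big(\zeta(\bar x)-z\big)+\sqrt2\big(a(\bar x)-a(\bar Y)\big)+O(\tau^2)\Big).$$

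Expanding $\Phi$ at $t$ and rearranging gives

$$z-\zeta(\bar x)\le\frac{(1+\sqrt2)\,\tau}{\varphi(t)}+(2+\sqrt2)\Big[a(\bar x)-\mathrm E\,a\Big(\frac{\bar x+\bar Z}{\sqrt2}\Big)\Big]+O(\tau^2).\tag{13}$$

*Step 3: The bracket averages out.* Let $V=(\bar X+\bar Z)/\sqrt2$, which has the law of $\bar X$. Since $a$ vanishes off $S$, the integral of the bracket over $S$ is

$$\mathrm E\,a(\bar X)-\mathrm E\big[a(V)1\{\bar X\in S\}\big]=\mathrm E\big[a(V)1\{\bar X\notin S\}\big]\le C\tau L^{-1/3}+O(\tau^2).$$

The inequality uses $a\le\tau W+O(\tau^2)$ and Hölder's inequality.

On $S$, we have $\Phi(-\zeta)-\Phi(-z)=\varphi(z)(z-\zeta)+O(\tau^2)$. Off $S$, this difference is at most $\tau W$, which contributes at most $C\tau L^{-1/3}$. Thus (10) and (13) give

$$\gamma(M)\le\Phi(-z)+(1+\sqrt2)\frac{\varphi(z)}{\varphi(t)}\,\tau+C\tau L^{-1/3}+O(\tau^{3/2}).$$

The coefficient of $\tau$ in the second term is $\kappa(z)$. Let $\tau\to0$ and then $L\to\infty$. *Q.E.D.*

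PROOF OF THEOREM 2: By enlarging $C_p$, we may assume $\tau$ is small. Apply Lemma 3 and rotate as above. Since $h\ge0$,

$$\Delta^*\le\sup_tP\big(X_1\le t<X_1+h(X)\big).$$

For every $u$, we have $\varphi(u)\le\int_{u-1}^{u+1}\varphi$. Since $r$ is 1-Lipschitz, it follows that $\varphi(u)P(r(u,\bar X)\ge j)\le P(r(X)\ge j-1)$. Integrating over an interval $I$ gives

$$P\big(X_1\in I,\ r(X)\ge j\big)\le|I|\,P\big(r(X)\ge j-1\big).\tag{14}$$

Let $K$ be the largest integer with $s_{K+2}\le1$. Then $K\le\ell:=\sqrt{2\log(1/\tau)}$ and $\Phi(-K-3)<C_1\tau(K+3)$. Hence

$$P(r(X)>K)\le\Phi(C-K)\le\tau e^{C'\ell}.$$

For $1\le k\le K$, Lemma 3(i) gives $h\le Cs_{k+2}$ on $\{k-1\le r\le k\}$. By (14), this set contributes at most

$$Cs_{k+2}\,P\big(r(X)\ge k-2\big)\le C\tau(k+2)\frac{\Phi(C-k)}{\Phi(-k-2)}\le\tau e^{C'k}.$$

Summing over $k\le\ell$ proves the result. *Q.E.D.*

PROOF OF PROPOSITION 1: Throughout, $\beta=0$ and $\Sigma=I$.

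(a) Let $\eta=\tau-\tau^{3/2}$ and $\sigma=1+O(\eta)$. Suppose $f$ has a bounded Lipschitz constant and $0\le f\le1/\varphi$. The CDF of $\sigma Z_1+\eta f(Z_1)$ at $\sigma s$ is $\Phi(s)-\eta\varphi(s)f(s)+O(\eta^2)$, uniformly in $s$. Its distance from $N(0,\sigma^2)$ is therefore at most $\eta+O(\eta^2)<\tau$. Changing $f$ by $O(\eta)$ does not affect this conclusion. We will use that $1/\varphi$ is convex, and so lies above its tangents.

For (1), let $d=1$, $\hat\sigma=1$, and

$$g(y)=y+\eta\,(1+zy)_+/\varphi(z).$$

For $x\le-z$, the law of $g(x+Z)-g(x)$ has the form above, with $f(s)\le(1+z(s-z))_+/\varphi(z)\le1/\varphi(s)$. Since $\theta=\eta/\varphi(z)$, every $x<-z+\eta/\varphi(z)$ passes and misses. These $x$ have probability $\Phi(-z)+\tau+o(\tau)$.

For (2), let $t=(\sqrt2-1)z<1$, $A=(1-t^2)/\varphi(t)$, and $B=t/\varphi(t)$. The tangents at $\pm t$ give $A+B|s|\le1/\varphi(s)$. With $\rho=|\bar y|/\sqrt{d-1}$, define the convex function

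$$g(y)=y_1+\eta\max\big\{B(y_1-z)+(1+\sqrt2)A(\rho-1),\ H(\rho-\sqrt2)\big\}.$$

Take $H$ so large that the first term is the maximum at $y=0$, and whenever $\rho=1$ and $y_1\ge0$. Then $\theta=-\eta(1+\sqrt2)/\varphi(t)$.

Let $d\to\infty$. In probability, $\rho$ tends to $1$ at $X$ and to $\sqrt2$ at $X+Z$. For $x_1\ge z$, put $\delta=B(x_1-z)$, $\lambda=B\delta/(A+\delta)$, and $\hat\sigma=1+\eta\lambda$. The limiting law of $g(x+Z)-g(x)$ is that of $\hat\sigma Z_1+\eta f(Z_1)$, where

$$f(s)=\max\{A+Bs,\,-\delta\}-\lambda s .$$

This function is zero at its kink, and $0\le f(s)\le A+B|s|$. So all such $x_1$ pass. They also miss, since $\lambda\le B^2(x_1-z)/A$.

For $x_1<z$, take $\hat\sigma=1$. Values within $O(\eta)$ of $z$ pass, and they miss when $x_1>z+\theta+O(\eta^2)$. The total probability is $\Phi(-z)+\kappa(z)\tau+o(\tau)$.

(b) Let $b=-\Phi^{-1}(p)>0$, $q=-\Phi^{-1}(\tau)>b$, $\hat\sigma=1$, and $g(y)=y_1+H(y_2-q+b)_+$. If $x_2\le-b$, then $\pi_x$ is within $\tau$ of $N(x_1,1)$ in total variation. So $P(\text{pass})\ge p$. As $H\to\infty$, $P(\hat\theta\le\theta)$ tends to $(1-\Phi(b-q))/2$. For large $H$, therefore,

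$$\Delta^*\ge\Phi(b-q)/3\ge\tau e^{b(q-b)}/3 .$$

The claim follows because $q\sim\sqrt{2\log(1/\tau)}$.

(c) Let $\hat\sigma=1$ and $g(y)=y_1+H(\rho^2-1)(\rho^2-2)$, with $\rho$ as in (a). As $d\to\infty$, $\hat\theta=X_1+o_p(1)$ and $\Delta(X,1)\to_p0$. But $\theta=2H$, and $H$ is arbitrary. *Q.E.D.*

PROOF OF THEOREM 3: Consider any sequence of problems with $\tau_n\to0$ and $\gamma(\mathcal A_n)\ge p$. It suffices to establish the conclusions along a subsequence.

Choose $R$ with $\gamma(|x|>R)\le p/2$, and passing pairs $(x_n,\sigma_n)$ with $|x_n|\le R$. By an affine transformation of $g_n$, take $g_n(x_n)=0$ and $\sigma_n=1$. Then $\pi_{n,x_n}\to N(0,1)$, so (4) shows that $g_n(Z)$ is tight. Pass to a subsequence on which $x_n\to x_0$ and $(Z,g_n(Z))\to_d(Z,V)$.

For $t\in\mathbb R$ and $y\in\mathbb C^d$, with the dot product extended bilinearly, define

$$\psi_t(y)=\mathrm E\exp\{itV+y\cdot Z-y\cdot y/2\}.$$

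Each $\psi_t$ is entire, and

$$|\psi_t(y)|\le\exp\{|\operatorname{Im}y|^2/2\}.\tag{15}$$

For real $x$, the map $t\mapsto\psi_t(x)$ is the characteristic function of a law $\pi_x$. By uniform integrability, $\pi_{n,y_n}\to\pi_x$ whenever $y_n\to x$. In particular, $\pi_{x_0}=N(0,1)$.

On $\limsup\mathcal A_n$, a set of measure at least $p$, the law $\pi_x$ is a weak limit of normal laws. On that set,

$$\psi_{s+t}\,\psi_{s-t}=\psi_s^2\,\psi_t\,\psi_{-t}\quad\text{for all }s,t.$$

An entire function that vanishes on a subset of $\mathbb R^d$ of positive measure is zero, so this identity holds everywhere. For real $x$, it says that the sum and difference of two independent draws from $\pi_x$ are independent. By the Kac–Bernstein theorem (see Kagan, Linnik, and Rao (1973)), only normal laws and point masses have this property. So $\pi_x=N(m(x),v(x))$ for all $x$, with $m$ and $v$ continuous.

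For every integer $k$, the identity $(\psi_1\psi_{-1})^{k^2}=\psi_k\psi_{-k}$ holds on $\mathbb R^d$, and hence on $\mathbb C^d$. Letting $k\to\infty$ and using (15) gives $|\psi_1\psi_{-1}|\le1$. By Liouville's theorem, $\psi_1\psi_{-1}$ is constant. Thus $v\equiv1$ and $\psi_1$ has no zeros.

Taking a logarithm of $\psi_1$ extends $m$ to an entire function, and $\psi_t=\exp\{itm-t^2/2\}$ on $\mathbb C^d$. Setting $t=-\operatorname{Im}m(y)$ in (15) gives $|\operatorname{Im}m(y)|\le|\operatorname{Im}y|$. A harmonic function of linear growth is affine, so $m(x)=c+b\cdot x$. Evaluating $\psi_t$ at $y=-itb$ now gives

$$V-c-b\cdot Z\sim N(0,\,1-|b|^2).\tag{16}$$

For any passing pairs $(y_n,\sigma_n')$ with $y_n$ bounded, convergence of the posteriors implies $g_n(y_n)-m(y_n)\to0$ and $\sigma_n'\to1$. Passing points in the ball of radius $R$ have measure at least $p/2$. By the portmanteau theorem, the law in (16) therefore has an atom at zero. Hence $|b|=1$ and $g_n(Z)-c-b\cdot Z\to_p0$. This proves (3).

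Suppose now that there is no spike. The interquartile range of $g_n(Z)$ is eventually below $2$. Each event in Definition 1 has probability at least $\omega(\delta)$, so it eventually contains a point at which $|g_n-m|\le\delta$. Thus $|g_n(0)-c|\le4\delta$ eventually, for every $\delta$, and we may replace $c$ by $\theta$.

Finally, if $P(\text{pass})<\alpha$, then size is below $\alpha$. Otherwise apply (3) with $p=\alpha$ and $c=\theta$. *Q.E.D.*

PROOF OF COROLLARY 2: (a) Take $g_n$ convex and work in standardized coordinates. We first show that passing is stable under small moves of $x$.

Suppose $(x,\sigma)$ passes at a small threshold. By Lemma 1, the convex set $\{D_x\le\sigma\}$ has measure at least $\Phi(2)$. It contains the unit ball, since otherwise it would lie in a half-space of measure at most $\Phi(1)$. For $|y-x|\le\varepsilon\le1$, convexity then gives $|g_n(y)-g_n(x)|\le3\varepsilon\sigma$. Hence $\Delta(y,\sigma)\le\Delta(x,\sigma)+C\varepsilon$.

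Sublevel sets of $g_n$ are closed and convex, so the analyst's distance differs from $\Delta(\xi_n,\hat\sigma)$ by $o_p(1)$. Take $\varepsilon=\tau^2$. Outside an event of vanishing probability, passing and missing in the sample implies passing and missing at $\tilde\xi_n$, with threshold $\tau+C\tau^2$ and critical value $z-3\tau^2$. Apply Theorem 1.

(b) Couple $\xi_n$ to equal a standard normal vector with probability tending to one. The analyst's distance again differs from $\Delta(\xi_n,\hat\sigma)$ by $o_p(1)$. Apply Theorem 3 with threshold $2\tau$. *Q.E.D.*
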